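# An elementary proof of the uniform-in-bandwidth functional limit law for censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ouadah's functional limit law for the increments of the Kaplan–Meier process. Lifetimes and censoring times are independent and have continuous distributions. The increments are taken inside an interval on which the lifetime density is continuous and positive, away from the upper endpoint of the observations. The law holds in probability, uniformly over bandwidths $h\in[a_n,b_n]$, whenever $b_n\to0$ and $na_n/\log n\to\infty$. We deduce it from two estimates for a Poisson process on a single interval, which come from Doob's inequality and Stirling's formula. No strong approximation, large deviation principle or earlier functional limit law is used.

*AMS Classification:* 60F17, 62G07, 62G30, 62N02.

*Keywords and phrases:* Kaplan–Meier process, functional limit laws, Strassen set, uniformity in bandwidth, kernel density estimation, Poissonization.

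## 1 Introduction and main results

### 1.1 An outline of the results

Consider two independent sequences of iid positive random variables: lifetimes $X_1,X_2,\ldots$ and censoring times $Y_1,Y_2,\ldots$, with continuous distribution functions $F$ and $G$. One observes $T_i:=X_i\wedge Y_i$ and $\delta_i:=1_{\{X_i\le Y_i\}}$ for $1\le i\le n$. Put $H:=1-(1-F)(1-G)$ and $\Theta:=\sup\{x:H(x)<1\}$. We suppose that $F$ has a continuous positive density $f$ on $J:=[A,B]\subseteq[0,\Theta]$, and we fix
$$I:=[C,D],\qquad A\le C<D<B.$$
Write $T_{1,n}<\dots<T_{n,n}$ for the ordered observations and $\delta_{i,n}$ for the corresponding indicators. The Kaplan–Meier [10] estimators of $F$ and $G$ are given by
$$1-F_n(x):=\prod_{T_{i,n}\le x}\Big(1-\frac{\delta_{i,n}}{n-i+1}\Big),\qquad 1-G_n(x):=\prod_{T_{i,n}\le x}\Big(1-\frac{1-\delta_{i,n}}{n-i+1}\Big).\tag{1}$$
With $\alpha_n:=n^{1/2}(F_n-F)$, we study the increments
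$$\xi_n(h,t;s):=\alpha_n(t+hs)-\alpha_n(t),\qquad 0\le s\le1.$$
The bandwidth $h$ ranges over $\mathcal H_n:=[a_n,b_n]$, where $0<a_n\le b_n\le1$ and
$$b_n\to0,\qquad na_n/\log n\to\infty.\tag{2}$$
All limits are taken as $n\to\infty$, and $n$ is assumed large enough that $b_n<1/e$.

Our aim is a simple and complete proof of the main result of Ouadah [13], the functional limit law stated as Theorem 2 in §1.3. Its consequence for kernel estimators, Theorem 1, is stated in §1.2 and deduced in §2.1. The proof of Theorem 2 occupies §2.2, which does not depend on §2.1. A weighted form of Theorem 1 is given in §3.

### 1.2 Kernel lifetime density estimation

Let $\mathcal K$ be a class of right-continuous functions $K$ with $\int K=1$. We assume that they vanish outside a common compact interval and have total variation at most $v<\infty$. Define the kernel estimator and its normalized error by
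$$f_{n,K,h}(x):=\frac1h\int K\Big(\frac{x-y}h\Big)\,dF_n(y),$$
$$E_{n,K,h}(x):=\Big\{\frac{nh}{2\log(1/h)}\cdot\frac{1-G(x)}{f(x)}\Big\}^{1/2}\big\{f_{n,K,h}(x)-\mathbb Ef_{n,K,h}(x)\big\}.$$

**Theorem 1** (Ouadah [13]). *Assume (2) and $A<C<D<B$. For either choice of sign,*
$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\Big|\sup_{x\in I}\pm E_{n,K,h}(x)-\|K\|_2\Big|=o_{\mathbb P}(1),\qquad\text{where }\|K\|_2^2:=\int K^2.$$

**Remark 1.** The proof in [13] also works with a common support. Some such condition is needed, since a distant translate of a kernel can make $f_{n,K,h}$ vanish on $I$.

Limit laws of this kind along one bandwidth sequence are due to Diehl and Stute [5] and to Deheuvels and Einmahl [2]. Uniformity in $h$ allows the bandwidth to be chosen from the data; see Einmahl and Mason [8] for the uncensored case.

### 1.3 A functional limit law

Let $\|\cdot\|$ be the sup-norm on $[0,1]$, and let $\Delta$ be the associated Hausdorff distance between sets of bounded functions. For absolutely continuous $g$ with $g(0)=0$, set $|g|_{\mathbb H}:=(\int_0^1\dot g^2)^{1/2}$. Strassen's set $\mathbb S$ consists of those $g$ with $|g|_{\mathbb H}\le1$. By the Cauchy–Schwarz inequality,
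$$|g(s)-g(s')|\le|g|_{\mathbb H}\,|s-s'|^{1/2},\qquad\|g\|\le|g|_{\mathbb H}.\tag{3}$$
Let $\psi$ be continuous and positive on $I$, and put $\Lambda:=\max_I\psi$. Let $\psi_n$ be nonnegative random functions such that
$$\sup_{t\in I}|\psi_n(t)/\psi(t)-1|=o_{\mathbb P}(1).\tag{4}$$
Finally, set
$$\eta_{h,t}:=\frac{\xi_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}\Big\{\frac{1-G(t)}{f(t)}\Big\}^{1/2},\qquad\mathcal F_n(h):=\big\{\psi_n(t)^{1/2}\eta_{h,t}:t\in I\big\}.$$

**Theorem 2** (Ouadah [13]). *In the model of §1.1, under (2) and (4),*
$$\sup_{h\in\mathcal H_n}\Delta\big(\mathcal F_n(h),\Lambda^{1/2}\mathbb S\big)=o_{\mathbb P}(1).\tag{5}$$

**Remark 2.** In [13] the limit set is denoted by $\mathbb S_\Lambda$, and the condition on $I$ is written $I\subset J$. The requirement $D<B$, which keeps $[t,t+h]$ inside $J$, cannot simply be dropped. Indeed, suppose that $G(B+1)=0$ and that $F(B+y)-F(B)=y^{1/2}$ for small $y>0$. Then $a_n^{-1/4}\xi_n(a_n,B;1)$ is asymptotically standard normal, so (5) fails for $D=B$.

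Take $\psi_n=\psi=f/(1-G)$ in (5), evaluate at $s=1$, and note that $\sup_{g\in\mathbb S}\pm g(1)=1$. This gives the following result, also found in [13].

**Corollary 1.** *In the model of §1.1, under (2),*
$$\sup_{h\in\mathcal H_n}\Big|\sup_{t\in I}\frac{\pm\xi_n(h,t;1)}{\sqrt{2h\log(1/h)}}-\sup_{t\in I}\Big\{\frac{f(t)}{1-G(t)}\Big\}^{1/2}\Big|=o_{\mathbb P}(1).$$

We now compare the proof below with earlier ones. In [13], a coupling and six lemmas reduce Theorem 2 to the same law for the uniform empirical process, which is quoted from Deheuvels and Ouadah [4]. For one bandwidth sequence, that law goes back to Deheuvels and Mason [3], and its censored version to [2]. The proof in [3] rests on the Komlós–Major–Tusnády approximation and on large deviations for the Wiener process. Mason [11] and, uniformly in bandwidth, Varron [16] obtain almost sure laws for general local empirical processes, under stronger bandwidth conditions. They avoid strong approximation by using Talagrand's inequality, Zaitsev's Gaussian approximation and Arcones' large deviation criteria.

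None of these results is needed here. We count the uncensored observations in cells of dyadic length and show that the standardized counts in $m$ consecutive cells fill out the unit ball of $\mathbb R^m$ (Lemma 2). Three choices keep the argument short.

- The upper bound is proved for the vector of *maximal* fluctuations in the cells. One event then controls both the $\mathbb H$-norm of the interpolating polygon and the interpolation error, so no separate oscillation bound is required.
- That event covers all $t$, and all $h$ within a factor of two. Processes with neighbouring bandwidths never have to be compared.
- Each count is standardized by its own mean. This removes the change of time to uniform variables and the approximations that come with it.

Several ingredients are borrowed. Polygonal approximation is the method of Strassen [15]. Pairing a union bound with independent blocks is the classical route to Lévy's modulus of continuity; for functional laws of Brownian increments see Révész [14] and Mueller [12]. Poissonization at the cost of a constant factor is used in [3, 11, 16], and Dümbgen, Samworth and Wellner [6] discuss the underlying density ratio. Error probabilities are summed over geometric scales in [8, 16]. The passage from counts to $F_n$ uses the decomposition of [2, 13], and §2.1 follows the integration by parts argument of [3, 13].

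## 2 Proofs

### 2.1 Proof of Theorem 1

We take Theorem 2 for granted in this subsection. Choose $\tau$ so that all kernels are supported in $(-\tau,\tau)$. Put $\widetilde K(s):=K(\tau-2\tau s)$ and $\bar f_{K,h}(x):=h^{-1}\int K((x-y)/h)\,dF(y)$. Integration by parts gives
$$n^{1/2}h\{f_{n,K,h}(x)-\bar f_{K,h}(x)\}=-\int_0^1\xi_n(2\tau h,x-\tau h;s)\,d\widetilde K(s).\tag{6}$$
The classical bound on the bias of the Kaplan–Meier estimator states that $|\mathbb EF_n(y)-F(y)|\le H(y)^n$ for $y<\Theta$ (Fleming and Harrington [9, §3.2]). Fix $R\in(D,B)$. Taking expectations in (6), we get, uniformly in $x\in I$, $h$ and $K$,
$$(nh)^{1/2}\,|\mathbb Ef_{n,K,h}(x)-\bar f_{K,h}(x)|\le2v\,(n/a_n)^{1/2}H(R)^n\to0.$$
By (6) and the continuity of $f$ and $G$, we therefore have, with the same uniformity,
$$E_{n,K,h}(x)=(1+o(1))\,\Gamma_K(\eta_{2\tau h,\,x-\tau h})+o(1),\qquad\Gamma_K(g):=-(2\tau)^{1/2}\int_0^1g\,d\widetilde K.$$

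For large $n$, all the intervals $I-\tau h$ contain one fixed nondegenerate compact interval and are contained in another, both inside $(A,B)$. Apply Theorem 2 to these two intervals, with $\psi_n=\psi=1$ and bandwidths in $2\tau\mathcal H_n$. It follows that
$$\sup_{h\in\mathcal H_n}\Delta\big(\{\eta_{2\tau h,\,x-\tau h}:x\in I\},\mathbb S\big)=o_{\mathbb P}(1).$$
The linear maps $\Gamma_K$ have the common Lipschitz constant $(2\tau)^{1/2}v$, and
$$\sup_{g\in\mathbb S}\pm\Gamma_K(g)=(2\tau)^{1/2}\sup_{g\in\mathbb S}\pm\int_0^1\widetilde K(s)\dot g(s)\,ds=\|K\|_2.$$
The theorem follows. □

### 2.2 Proof of Theorem 2

#### 2.2.1 Notation

Fix $R\in(D,B)$. Then $H(R)<1$, and $\varphi:=f(1-G)$ is continuous and positive on $[C,R]$. For $x\in[C,R]$, set
$$N_n(x):=\#\{i\le n:\delta_i=1,\ C<T_i\le x\},\qquad M_n(x):=N_n(x)-n\int_C^x\varphi,$$
so that $\mathbb EM_n(x)=0$. We shall first prove the limit law for the functions
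$$\zeta_{h,t}(s):=\frac{M_n(t+hs)-M_n(t)}{\sigma_{h,t}},\qquad\sigma_{h,t}:=\{2n\varphi(t)h\log(1/h)\}^{1/2}.$$

Fix $\varepsilon\in(0,1)$ and a nondegenerate interval $I_0\subseteq I$ on which $\psi^{1/2}\ge\Lambda^{1/2}-\varepsilon$. Put
$$m:=\lceil2/\varepsilon^2\rceil+1,\qquad\mathcal D_n:=\{2^{-k}:k\ge1\}\cap[\varepsilon^2a_n/2,\,b_n].$$
For $r\in\mathcal D_n$, write $L:=\log(1/r)$. The *grid points* of mesh $r$ are the points $C+jr$, $j=0,1,\ldots$, that lie in $I$. Each grid point $u$ is followed by $m$ *cells* $(u_{i-1},u_i]$, $1\le i\le m$, where $u_i:=u+ir$. For large $n$ they all lie in $(C,R]$. With $\mu_i:=n\int_{u_{i-1}}^{u_i}\varphi$, define
$$Z_i:=\frac{M_n(u_i)-M_n(u_{i-1})}{\sqrt{2\mu_iL}},\qquad Z_i^*:=\sup_{u_{i-1}\le y\le u_i}\frac{|M_n(y)-M_n(u_{i-1})|}{\sqrt{2\mu_iL}}.$$
These are the coordinates of two vectors $Z(u)$ and $Z^*(u)$ in $\mathbb R^m$, whose Euclidean norm we denote by $|\cdot|$.

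From now on, $o(1)$ denotes a nonrandom term that tends to zero uniformly in $r,u,i$ and in $h\in\mathcal H_n$, $t\in I$. By (2), we have $\log(1/b_n)\le L\le\log n$ for large $n$, and hence
$$\mu_i=(1+o(1))\,nr\varphi(u),\qquad1/L=o(1),\qquad L/\mu_i=o(1).\tag{7}$$

#### 2.2.2 Some useful facts

Let $q_\mu(k):=e^{-\mu}\mu^k/k!$. Stirling's formula and a second-order expansion of $k\log(k/\mu)-k+\mu$ show that, as $\mu\to\infty$ and $k/\mu\to1$,
$$q_\mu(k)=\frac{1+o(1)}{\sqrt{2\pi\mu}}\exp\Big\{-(1+o(1))\frac{(k-\mu)^2}{2\mu}\Big\}.\tag{8}$$
Let $\mathbb Q$ denote a law under which $N_n$ is a Poisson process on $(C,R]$ with intensity $n\varphi$.

**Fact 1.** *There is a constant $c_0$, independent of $n$, such that $\mathbb P(N_n\in\mathcal E)\le c_0\,\mathbb Q(N_n\in\mathcal E)$ for every measurable set $\mathcal E$ of paths.*

**Proof.** Put $p:=\int_C^R\varphi\le H(R)<1$. Under either law, given $N_n(R)=k$, the jump points form an iid sample of size $k$ with density $\varphi/p$. The likelihood ratio is thus zero for $k>n$, and otherwise equals
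$$\frac{\binom nkp^k(1-p)^{n-k}}{q_{np}(k)}=\frac{q_{n(1-p)}(n-k)}{q_n(n)}.$$
As $q_\mu$ is largest at $\lfloor\mu\rfloor$, (8) bounds this ratio by $(1-p)^{-1/2}+o(1)$. □

**Fact 2.** *On $[a,b]$, let $U$ be right-continuous and of bounded variation, and let $V$ be left-continuous and monotone. Then*
$$\Big|\int_{(a,b]}V\,dU\Big|\le3\sup_{[a,b]}|V|\,\sup_{[a,b]}|U-U(a)|.$$

**Proof.** The integral equals $V(b)\{U(b)-U(a)\}-\int_{(a,b)}\{U-U(a)\}\,dV$. □

#### 2.2.3 Preliminary lemmas

The first lemma concerns a single cell.

**Lemma 1.** *For fixed $x\in\mathbb R$ and $\kappa>0$,*
$$\mathbb Q(Z_i^*\ge|x|)\le r^{x^2+o(1)},\qquad\mathbb Q(|Z_i-x|\le\kappa)\ge r^{x^2+o(1)}.$$

**Proof.** Write $\mu=\mu_i$ and $\theta:=|x|\sqrt{2L/\mu}$. By (7), $\theta=o(1)$. Under $\mathbb Q$, the processes $\exp\{\pm\theta(M_n(y)-M_n(u_{i-1}))\}$ are submartingales on $[u_{i-1},u_i]$, with terminal means
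$$\exp\{\mu(e^{\pm\theta}-1\mp\theta)\}=\exp\{(x^2+o(1))L\}.$$
If $Z_i^*\ge|x|$, the supremum of one of them is at least $\exp(2x^2L)$. Doob's maximal inequality gives the first bound, the factor $2$ being $r^{o(1)}$.

For the second bound, consider the integers $k$ with $|k-\mu-x\sqrt{2\mu L}|\le\sqrt\mu$. There are at least $\sqrt\mu$ of them. By (7) and (8), each satisfies $q_\mu(k)=\mu^{-1/2}r^{x^2+o(1)}$. If the cell contains $k$ points for such a $k$, then $|Z_i-x|\le(2L)^{-1/2}$, which is at most $\kappa$ for large $n$. □

By independence, the exponent attached to a vector $x\in\mathbb R^m$ is $|x|^2$. There are of order $1/r$ grid points, so the threshold is $|x|=1$. The next lemma makes this precise.

**Lemma 2.** *With $\mathbb P$-probability tending to one, the following hold for all $r\in\mathcal D_n$ simultaneously.*

(i) *Every grid point $u$ satisfies $|Z^*(u)|\le1+\varepsilon$.*

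(ii) *For every $x\in\mathbb R^m$ with $|x|\le1$, some grid point $u\in I_0$ satisfies $|Z(u)-x|\le\varepsilon$.*

**Proof.** By Fact 1 we may work under $\mathbb Q$, where disjoint cells are independent. Consider first a single $r$.

(i) Suppose that $|Z^*(u)|>1+\varepsilon$. Shrink $Z^*(u)$ to norm $1+\varepsilon$, then round its coordinates down to multiples of $\varepsilon/(2m)$. The resulting vector $x$ lies in a finite set depending only on $\varepsilon$. It satisfies $|x|>1$ and $0\le x_i\le Z_i^*$ for all $i$. For a given such $x$, Lemma 1 and a union bound over the $O(1/r)$ grid points yield
$$\mathbb Q\big(\text{for some }u,\ Z_i^*\ge x_i\text{ for all }i\big)\le r^{|x|^2-1+o(1)}.$$

(ii) Fix a finite $\varepsilon/2$-net of the closed unit ball, consisting of points of norm less than $1$. Let $x$ be a point of the net. Taking every $m$-th grid point in $I_0$ gives at least $c/r$ independent vectors $Z(u)$, for a constant $c>0$ and all large $n$. By Lemma 1 with $\kappa=\varepsilon/(2m)$, each lies within $\varepsilon/2$ of $x$ with probability at least $r^{|x|^2+o(1)}$. Since $e^{-y}\le1/y$ for $y>0$, the probability that none does is at most
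$$\exp\{-r^{|x|^2-1+o(1)}\}\le r^{1-|x|^2+o(1)}.$$

Only finitely many vectors $x$ have been used, and none has norm $1$. Hence there is a $\gamma>0$ such that, for large $n$ and every $r\in\mathcal D_n$, the probability that (i) or (ii) fails at mesh $r$ is at most $r^\gamma$. The sum of these bounds over dyadic $r\le b_n$ is $O(b_n^\gamma)$, which tends to zero. □

#### 2.2.4 Approximations and a functional limit law

The limit law for $\zeta_{h,t}$ is a deterministic consequence of Lemma 2.

**Lemma 3.** *For large $n$, on the event of Lemma 2, the following hold for every $h\in\mathcal H_n$.*

(i) *For each $t\in I$ there is a $g\in\mathbb S$ with $\|\zeta_{h,t}-g\|\le10\varepsilon$.*

(ii) *For each $g\in\mathbb S$ there is a $t\in I_0$ with $\|\zeta_{h,t}-g\|\le10\varepsilon$.*

**Proof.** Given $h$, choose $r\in\mathcal D_n$ so that $\rho:=r/h\in(\varepsilon^2/2,\varepsilon^2]$. Given $t\in I$, let $u$ be the last grid point not exceeding $t$. Then $[t,t+h]\subseteq[u,u+mr]$. By (7) and the uniform continuity of $\varphi$,
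$$\sqrt{2\mu_iL}\,/\,\sigma_{h,t}=(1+o(1))\sqrt\rho.\tag{9}$$
Let $\ell$ be the continuous polygon on $[0,1]$ that starts at $0$ and has slope $Z_i/\sqrt\rho$ while $t+hs$ is in the $i$-th cell. Each cell occupies an $s$-interval of length at most $\rho$, so
$$|\ell|_{\mathbb H}\le|Z(u)|\le|Z^*(u)|\le1+\varepsilon.\tag{10}$$

Now replace $M_n$ by its chord on each cell. On the $i$-th cell this changes $M_n$ by at most $2Z_i^*\sqrt{2\mu_iL}$. By (9), it changes $\zeta_{h,t}$ by at most $4(1+\varepsilon)\sqrt\rho+o(1)$. Again by (9), the function so obtained has slopes $(1+o(1))Z_i/\sqrt\rho$. It is therefore within $o(1)$ of $\ell$, by (3) and (10). Since $\sqrt\rho\le\varepsilon<1$, we conclude that, for large $n$,
$$\|\zeta_{h,t}-\ell\|\le8\varepsilon.\tag{11}$$

(i) Take $g:=\ell/(1+\varepsilon)$. By (3) and (10), $g\in\mathbb S$ and $\|\ell-g\|\le\varepsilon$. Now use (11).

(ii) Extend $g$ by the constant $g(1)$ to the right of $1$, and put
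$$x_i:=\{g(i\rho)-g((i-1)\rho)\}/\sqrt\rho,\qquad1\le i\le m.$$
The Cauchy–Schwarz inequality gives $|x|\le1$. Take for $t$ a grid point $u\in I_0$ with $|Z(u)-x|\le\varepsilon$. The polygon $\bar g$ interpolating $g$ at the multiples of $\rho$ has slopes $x_i/\sqrt\rho$, on the same intervals as $\ell$. Hence, by (3),
$$\|\ell-\bar g\|\le|\ell-\bar g|_{\mathbb H}\le|Z(u)-x|\le\varepsilon,\qquad\|\bar g-g\|\le\sqrt\rho\le\varepsilon.$$
Together with (11), this proves the claim. □

To pass from $N_n$ to $F_n$, we introduce the nondecreasing, left-continuous weights
$$W_n(x):=\frac1{1-G_n(x-)},\qquad W(x):=\frac1{1-G(x)}.$$
The following estimate is classical (Breslow and Crowley [1]). We include its short proof.

**Lemma 4.** $\sup_{[0,R]}|W_n-W|=O_{\mathbb P}(n^{-1/2})$.

**Proof.** Set
$$\bar H_n(x):=n^{-1}\#\{i\le n:T_i\ge x\},\qquad H_{n,0}(x):=n^{-1}\#\{i\le n:T_i\le x,\ \delta_i=0\}.$$
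Their means are $\bar H:=1-H$ and $H_0(x):=\int_0^x(1-F)\,dG$. The empirical distribution function of any iid sample is uniformly within $O_{\mathbb P}(n^{-1/2})$ of its mean [7]. On $[0,R]$ this applies to $\bar H_n$, and also to $H_{n,0}$, as one sees by moving the uncensored observations to $R+1$.

We have $\bar H(R)>0$, $n\bar H_n(T_{i,n})=n-i+1$, and $-\log(1-y)=y+O(y^2)$ as $y\to0$. So (1) gives, uniformly in $x\in[0,R]$,
$$\begin{aligned}-\log(1-G_n(x))&=\int_{(0,x]}\frac{dH_{n,0}}{\bar H_n}+O_{\mathbb P}(n^{-1})\\&=\int_{(0,x]}\frac{dH_{n,0}}{\bar H}+O_{\mathbb P}(n^{-1/2})=\int_0^x\frac{dH_0}{\bar H}+O_{\mathbb P}(n^{-1/2}).\end{aligned}$$
The last step is Fact 2 with $V=1/\bar H$ and $U=H_{n,0}-H_0$. The last integral equals $\int_0^xdG/(1-G)=\log W(x)$. Take left limits and exponentiate. □

#### 2.2.5 Completion of the proof of Theorem 2

The product of the two expressions in (1) telescopes:
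$$\{1-F_n(T_{i,n}-)\}\{1-G_n(T_{i,n}-)\}=(n-i+1)/n.$$
The jump of $F_n$ at $T_{i,n}$ is therefore $\delta_{i,n}W_n(T_{i,n})/n$. We work on the event $\{T_{n,n}>R\}$, whose probability tends to one and on which $W_n$ is finite on $[0,R]$. On $(C,R]$ we have $n\,dF_n=W_n\,dN_n$ and $f=W\varphi$. Consequently,
$$\begin{aligned}n^{1/2}\xi_n(h,t;s)&-W(t)\{M_n(t+hs)-M_n(t)\}\\&=\int_{(t,t+hs]}\{W_n-W(t)\}\,dM_n+n\int_t^{t+hs}(W_n-W)\varphi.\end{aligned}$$
Divide by $W(t)\sigma_{h,t}$, which turns the left side into $\eta_{h,t}(s)-\zeta_{h,t}(s)$. Apply Fact 2 to the first integral and Lemma 4 to the second. As $W\ge1$, we obtain, uniformly in $h\in\mathcal H_n$ and $t\in I$,
$$\|\eta_{h,t}-\zeta_{h,t}\|\le3\,\|\zeta_{h,t}\|\sup_{[t,t+h]}|W_n-W(t)|+O_{\mathbb P}(b_n^{1/2}).$$
By Lemmas 2 and 3, $\sup_{h,t}\|\zeta_{h,t}\|\le11$ with probability tending to one. By Lemma 4 and the uniform continuity of $W$ on $[C,R]$, the supremum in the display is $o_{\mathbb P}(1)$, uniformly in $h$ and $t$. Taking (4) into account, we get
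$$\sup_{h\in\mathcal H_n}\sup_{t\in I}\big\|\psi_n(t)^{1/2}\eta_{h,t}-\psi(t)^{1/2}\zeta_{h,t}\big\|=o_{\mathbb P}(1).\tag{12}$$

Now consider the event of Lemma 2 and any $h\in\mathcal H_n$. Since $\psi(t)^{1/2}\mathbb S\subseteq\Lambda^{1/2}\mathbb S$, Lemma 3(i) places every $\psi(t)^{1/2}\zeta_{h,t}$ within $10\varepsilon\Lambda^{1/2}$ of $\Lambda^{1/2}\mathbb S$. Conversely, let $g\in\mathbb S$. By the choice of $I_0$, the point $t\in I_0$ given by Lemma 3(ii) satisfies
$$\|\psi(t)^{1/2}\zeta_{h,t}-\Lambda^{1/2}g\|\le10\varepsilon\Lambda^{1/2}+\varepsilon.$$
In view of (12), with probability tending to one,
$$\sup_{h\in\mathcal H_n}\Delta\big(\mathcal F_n(h),\Lambda^{1/2}\mathbb S\big)\le(10\Lambda^{1/2}+2)\,\varepsilon.$$
As $\varepsilon\in(0,1)$ was arbitrary, (5) follows. □

## 3 An application

The weighted form of Theorem 1, which is Theorem 3 of [13], follows by localizing near a maximum of $\psi$ in the same way.

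**Corollary 2.** *Under (4) and the assumptions of Theorem 1,*
$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\Big|\sup_{x\in I}\pm\psi_n(x)^{1/2}E_{n,K,h}(x)-\Lambda^{1/2}\|K\|_2\Big|=o_{\mathbb P}(1).$$

**Proof.** Choose a compact $I_0$ as in §2.2.1, and apply Theorem 1 to both $I$ and $I_0$. We have $(2\tau)^{-1/2}\le\|K\|_2\le(2\tau)^{1/2}v$ on $\mathcal K$. So, with probability tending to one, $\sup_{I_0}\pm E_{n,K,h}>0$ for all $h$ and $K$. On that event,
$$\inf_{I_0}\psi_n^{1/2}\cdot\sup_{I_0}\pm E_{n,K,h}\ \le\ \sup_I\pm\psi_n^{1/2}E_{n,K,h}\ \le\ \sup_I\psi_n^{1/2}\cdot\sup_I\pm E_{n,K,h}.$$
Up to uniform $o_{\mathbb P}(1)$ terms, the left side is at least $(\Lambda^{1/2}-\varepsilon)\|K\|_2$ and the right side equals $\Lambda^{1/2}\|K\|_2$. Let $\varepsilon\downarrow0$. □
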